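\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assup}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}

\title[A short proof for inertial and correction terms]{A Short Convergence Proof for the Subgradient Extragradient Method with Inertial and Correction Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Equilibrium problems; pseudomonotone bifunction; inertial term; correction terms; Fej\'er monotonicity; linear convergence}
\subjclass[2020]{47J25, 65K15, 90C33}

\begin{document}

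\begin{abstract}
Nwakpa, Izuchukwu, Okeke, Ozsahin and Adamu showed that a subgradient extragradient method with one inertial term and two correction terms converges weakly for pseudomonotone equilibrium problems in a Hilbert space. We give a short, self-contained proof of their theorem. After a linear change of variables, completing one square shows that the iteration is Fej\'er monotone in the product of the space with itself. The auxiliary arguments usually needed for inertial methods are then unnecessary. The proof covers a larger set of parameters. In the strongly pseudomonotone case, the same inequality gives a linear rate without requiring the inertial parameter to vanish.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cC$ be a nonempty closed convex set in a real Hilbert space $\cH$, and let $f:\cH\times\cH\to\mathbb R$. The equilibrium problem \cite{BO} is to
\begin{equation}\label{EP}
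\text{find } p\in\cC \text{ such that } f(p,z)\ge0 \text{ for all } z\in\cC .
\end{equation}
We write $EP(f,\cC)$ for its set of solutions. For pseudomonotone $f$, Quoc, Muu and Nguyen \cite{QMN} solved \eqref{EP} by an extragradient method, which takes two proximal steps over $\cC$ in each iteration. Subgradient extragradient methods, introduced for variational inequalities in \cite{CGR}, take the second step over a half-space; see \cite{DIS,SITV} for versions that apply to \eqref{EP}.

Nwakpa \textit{et al.} \cite{N} start each such iteration from a point built with an inertial term and two correction terms. Their main result \cite[Theorem 3.8]{N} is that the iterates converge weakly to a solution. A substitution made in their proof turns the method into the relaxed inertial iteration of Izuchukwu, Ogwo and Zinsou \cite{IOZ} with constant parameters. It is therefore also closely related to the inertial Krasnoselskii--Mann iterations studied by Dong \cite{Dong} and by Maul\'en, Fierro and Peypouquet \cite{MFP}.

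The proofs in \cite{IOZ,MFP,N} follow Alvarez and Attouch \cite{AA} in showing that a quantity of the form
\begin{equation}\label{old}
\|u_n-p\|^2-\alpha\|u_{n-1}-p\|^2+\gamma\|u_n-u_{n-1}\|^2
\end{equation}
decreases. Because of the negative term, they must then bound \eqref{old} from below and recover from it the convergence of $\|u_n-p\|$. In \cite{N} this takes further estimates and restrictions on the parameters. In \cite{IOZ} it takes a geometric series argument and the Alvarez--Attouch lemma on real sequences. In \cite{MFP} it takes an argument by contradiction and a summation of positive parts.

We instead write the iteration as a first-order recursion for a pair $(x_n,e_n)\in\cH\times\cH$, and measure the ordinary distance from this pair to $(p,0)$. This has the following advantages.
\begin{itemize}
\item The inertial and correction terms are handled by one identity, \eqref{square}. No lower bound has to be proved, and no lemma on real sequences is used.
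\item One inequality, \eqref{fejer}, gives boundedness, the vanishing of the residuals and the convergence of the distances together.
\item The same inequality gives a linear rate for all admissible parameters when $f$ is strongly pseudomonotone. The rate in \cite[Theorem 4.1]{N} is for the case without inertia.
\end{itemize}

Several ingredients are known. The shifted point $x_n$ is the one used for the heavy ball method by Ghadimi, Feyzmahdavian and Johansson \cite[proof of Theorem 1]{GFJ}. Lemma \ref{step} is the usual extragradient estimate (compare \cite{IOZ,N,SITV}), stated for all points of $\cC$ so that it need only be derived once. The uniqueness of the weak cluster point is Opial's argument \cite{Opial}. The strict form of our parameter condition appears in \cite[(18)]{MFP}. Finally, when expanded, our squared distance is a multiple of \eqref{old} with $\gamma=\alpha(1+\alpha)/(1-\alpha)$. The simplification comes from choosing this weight and computing throughout in the variables $(x_n,e_n)$.

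Section \ref{pre} fixes the terminology. Section \ref{main} states the method and proves weak convergence, and Section \ref{rate} treats the linear rate. Section \ref{example} gives an example concerning the convexity hypothesis.

\section{Preliminaries}\label{pre}

Strong and weak convergence are written $\to$ and $\rightharpoonup$. A sequence $\{a_n\}$ converges \emph{$R$-linearly} to $p$ if $\|a_n-p\|=O(\rho^n)$ for some $\rho\in(0,1)$. The normal cone of $\cC$ at $z\in\cC$ and the subdifferential of $f(w,\cdot)$ at $z$ are
\begin{align*}
\mathcal N_\cC(z)&=\{b\in\cH:\langle b,x-z\rangle\le0\ \ \forall x\in\cC\},\\
\partial_2f(w,z)&=\{v\in\cH:f(w,x)-f(w,z)\ge\langle v,x-z\rangle\ \ \forall x\in\cH\}.
\end{align*}

\begin{definition}
The bifunction $f$ is \emph{pseudomonotone} on $\cC$ if $f(s,z)\ge0$ implies $f(z,s)\le0$ for all $s,z\in\cC$. It is \emph{$\beta$-strongly pseudomonotone}, where $\beta>0$, if the same premise implies $f(z,s)\le-\beta\|z-s\|^2$.
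\end{definition}

We recall the proximal inequality, with its proof.

\begin{lemma}\label{prox}
Let $g$ be a real convex function on a convex set $K\subset\cH$, and let $y$ minimize $g+\frac12\|\cdot-w\|^2$ over $K$. Then $g(p)\ge g(y)+\langle y-w,y-p\rangle$ for all $p\in K$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$, comparing $y$ with $y+t(p-y)$ and using convexity gives
\[
0\le t\big(g(p)-g(y)\big)+t\langle y-w,p-y\rangle+\tfrac{t^2}2\|p-y\|^2 .
\]
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Main Results}\label{main}

The hypotheses on $f$ and the algorithm are those of \cite{N}.

\begin{assup}\label{B}\
\begin{itemize}
\item[(B1)] $f$ is pseudomonotone on $\cC$, and $f(s,s)=0$ for $s\in\cC$.
\item[(B2)] There are $\kappa_1,\kappa_2>0$ such that, for all $s,w,z\in\cH$,
\[
f(s,z)-f(s,w)-f(w,z)\le\kappa_1\|s-w\|^2+\kappa_2\|w-z\|^2 .
\]
\item[(B3)] For $s\in\cC$, the function $f(s,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $\cC$ (see also Remark \ref{conv}).
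\item[(B4)] If $s_n\in\cC$ and $s_n\rightharpoonup s$, then $\limsup_n f(s_n,z)\le f(s,z)$ for all $z\in\cC$.
\item[(B5)] $EP(f,\cC)\neq\emptyset$.
\end{itemize}
\end{assup}

\begin{assup}\label{P}
The parameters $\alpha,\delta\in[0,1)$ satisfy
\begin{equation}\label{par}
(1-\delta)(1-\alpha+2\alpha^2)\le(1-\alpha)^2 .
\end{equation}
\end{assup}

\begin{remark}\label{range}
This includes every pair allowed in \cite[Assumption 3.2]{N}. For $\alpha=0$, condition \eqref{par} always holds. For $\alpha>0$, that assumption requires $\delta$ to lie between the smaller root of
\[
Q(t)=\alpha t^2-(\alpha^2+2)t+3\alpha+2\alpha^2
\]
and $1$. The larger root is at least $(\alpha^2+2)/(2\alpha)>1$, so $Q(\delta)<0$. Hence
\[
2\big[(1-\delta)(1-\alpha+2\alpha^2)-(1-\alpha)^2\big]=Q(\delta)-\alpha(1-\delta)^2-3\alpha^2\delta<0 .
\]
\end{remark}

\begin{algo}[{\cite[Algorithm 3.3]{N}}]\label{ALG}
Fix $\lambda_0>0$, $\mu\in(0,1)$ and points $y_{-1}$, $y_0$, $w_{-2}=w_{-1}$ of $\cH$. For $n=0,1,\dots$, proceed as follows.

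\smallskip\noindent\textbf{Step 1.} Set
\begin{align*}
w_n&=y_n+\alpha(y_n-y_{n-1})+\delta(1+\alpha)(w_{n-1}-y_n)-\alpha\delta(w_{n-2}-y_{n-1}),\\
z_n&=\operatorname*{argmin}_{z\in\cC}\big\{\lambda_nf(w_n,z)+\tfrac12\|z-w_n\|^2\big\}.
\end{align*}

\noindent\textbf{Step 2.} Pick $v_n\in\partial_2f(w_n,z_n)$ with $b_n:=w_n-\lambda_nv_n-z_n\in\mathcal N_\cC(z_n)$. Put $T_n=\{x\in\cH:\langle b_n,x-z_n\rangle\le0\}$, which contains $\cC$, and compute the proximal point
\[
y_{n+1}=\operatorname*{argmin}_{z\in T_n}\big\{\lambda_nf(z_n,z)+\tfrac12\|z-w_n\|^2\big\}.
\]

\noindent\textbf{Step 3.} Let
\begin{align*}
r_n&=\|w_n-z_n\|^2+\|y_{n+1}-z_n\|^2,\\
\Delta_n&=f(w_n,y_{n+1})-f(w_n,z_n)-f(z_n,y_{n+1}).
\end{align*}
Set $\lambda_{n+1}=\min\{\lambda_n,\mu r_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.
\end{algo}

\begin{remark}\label{conv}
As in \cite{N}, all statements concern infinite runs in which the steps are well defined. In particular, the proximal point in Step 2 presupposes that $f(z_n,\cdot)$ is convex on $T_n$. This convexity is used in \cite[(3.7)]{N}, and we assume it as well. It is automatic when $f(s,\cdot)$ is convex on $\cH$, the setting of \cite[Definition 2.4]{N}. Example \ref{ex} shows that the theorem is false without it.

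One may also stop when $z_n=w_n$. In that case $\lambda_nf(z_n,z)\ge-\langle b_n,z-z_n\rangle\ge0$ for all $z\in\cC$, so $z_n$ is a solution.
\end{remark}

Write $d_n=y_{n+1}-w_n$ and $\sigma=(1-\mu)/2$.

\begin{lemma}\label{step}
Under \textup{(B2)}, the stepsizes $\lambda_n$ decrease to a limit $\lambda>0$, and there is $N$ such that
\begin{equation}\label{eg}
2\langle d_n,w_n-p\rangle+\|d_n\|^2+\sigma r_n\le2\lambda_nf(z_n,p)\qquad\forall p\in\cC,\ n\ge N .
\end{equation}
\end{lemma}

\begin{proof}
With $\kappa=\max\{\kappa_1,\kappa_2\}$ we have $\Delta_n\le\kappa r_n$. So the nonincreasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_0,\mu/(2\kappa)\}$, and $\lambda_n/\lambda_{n+1}\to1$. Since $2\lambda_{n+1}\Delta_n\le\mu r_n$ and $\mu<1-\sigma$, there is $N$ with $2\lambda_n\Delta_n\le(1-\sigma)r_n$ for $n\ge N$. For such $n$, using first $v_n\in\partial_2f(w_n,z_n)$ and then $y_{n+1}\in T_n$, we get
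\begin{align*}
2\lambda_nf(z_n,y_{n+1})&\ge2\lambda_n\langle v_n,y_{n+1}-z_n\rangle-2\lambda_n\Delta_n\\
&\ge2\langle w_n-z_n,y_{n+1}-z_n\rangle-(1-\sigma)r_n=\sigma r_n-\|d_n\|^2 .
\end{align*}
As $p\in\cC\subset T_n$, Lemma \ref{prox} gives
\[
2\lambda_nf(z_n,p)\ge2\lambda_nf(z_n,y_{n+1})+2\langle d_n,w_n-p\rangle+2\|d_n\|^2 .
\]
Adding the two inequalities proves \eqref{eg}.
\end{proof}

By Remark \ref{range}, the next result contains \cite[Theorem 3.8]{N}.

\begin{theorem}\label{weak}
Under Assumptions \ref{B} and \ref{P}, the sequences $\{y_n\}$, $\{w_n\}$ and $\{z_n\}$ of Algorithm \ref{ALG} converge weakly to the same point of $EP(f,\cC)$.
\end{theorem}

\begin{proof}
\emph{Change of variables.} Put $u_n=(1-\delta)y_n+\delta w_{n-1}$, so that Step 1 reads $w_n=u_n+\alpha(u_n-u_{n-1})$. Define
\[
e_n=\frac{\alpha}{1-\alpha}(u_n-u_{n-1}),\qquad x_n=u_n+e_n,\qquad h=\frac{1-\delta}{1-\alpha},\qquad s_n=hd_n .
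\]
Then $w_n=u_n+(1-\alpha)e_n$ and $u_{n+1}=w_n+(1-\delta)d_n=u_n+(1-\alpha)(e_n+s_n)$. Therefore
\begin{equation}\label{rec}
w_n=x_n-\alpha e_n,\qquad x_{n+1}=x_n+s_n,\qquad e_{n+1}=\alpha(e_n+s_n).
\end{equation}

\emph{Fej\'er inequality.} For $p\in\cC$, let
\[
E_n(p)=\|x_n-p\|^2+\|e_n\|^2 .
\]
Substituting \eqref{rec} and completing the square in $e_n$, we find
\begin{align}
&E_{n+1}(p)-E_n(p)-2\langle s_n,w_n-p\rangle\notag\\
&\qquad=(1+\alpha^2)\|s_n\|^2+2\alpha(1+\alpha)\langle s_n,e_n\rangle-(1-\alpha^2)\|e_n\|^2\notag\\
&\qquad=\frac{1-\alpha+2\alpha^2}{1-\alpha}\|s_n\|^2-\frac{1+\alpha}{1-\alpha}\|(1-\alpha)e_n-\alpha s_n\|^2 .\label{square}
\end{align}
By \eqref{par}, the first term in the last line is at most $\|s_n\|^2/h=h\|d_n\|^2$. So \eqref{eg}, multiplied by $h$, gives for $n\ge N$
\begin{equation}\label{fejer}
E_{n+1}(p)+h\sigma r_n+\|(1-\alpha)e_n-\alpha s_n\|^2\le E_n(p)+2h\lambda_nf(z_n,p).
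\end{equation}

\emph{Passage to the limit.} Let $p\in EP(f,\cC)$, which exists by (B5). Then $f(z_n,p)\le0$ by (B1). By \eqref{fejer}, the nonnegative sequence $\{E_n(p)\}$ converges, $\{x_n\}$ is bounded, $r_n\to0$ and $(1-\alpha)e_n-\alpha s_n\to0$. From $r_n\to0$ we get $d_n\to0$ and $s_n\to0$, and hence $e_n\to0$. Thus $w_n-x_n$, $z_n-x_n$ and $y_{n+1}-x_n$ tend to $0$. It remains to show that $\{x_n\}$ converges weakly to a solution.

Suppose that $x_{n_j}\rightharpoonup q$. Then $z_{n_j}\rightharpoonup q$, and $q\in\cC$ because $\cC$ is weakly closed. For every $p\in\cC$, the left side of \eqref{eg} tends to $0$. Since $\lambda>0$, condition (B4) gives
\[
f(q,p)\ge\limsup_{j\to\infty}f(z_{n_j},p)\ge0 .
\]
So $q\in EP(f,\cC)$. If $q'$ is also a weak cluster point of $\{x_n\}$, then
\[
E_n(q)-E_n(q')=2\langle x_n,q'-q\rangle+\|q\|^2-\|q'\|^2
\]
converges. Taking limits along the two subsequences gives $\langle q,q'-q\rangle=\langle q',q'-q\rangle$, that is, $q=q'$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and converges weakly to it.
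\end{proof}

\section{Convergence Rate}\label{rate}

Inequality \eqref{fejer} also gives a linear rate. The case $\alpha=0$, $0<\delta<1$ of the following theorem is \cite[Theorem 4.1]{N}. For linear rates of related inertial methods, see \cite{MFP,SITV}.

\begin{theorem}
Let $f$ be $\beta$-strongly pseudomonotone on $\cC$, and let \textup{(B2)}, \textup{(B3)}, \textup{(B5)} and Assumption \ref{P} hold. Then \eqref{EP} has a unique solution $p$, and $\{w_n\}$ and $\{y_n\}$ converge $R$-linearly to $p$.
\end{theorem}

\begin{proof}
Two solutions $p,q$ satisfy $0\le f(q,p)\le-\beta\|p-q\|^2$, so they coincide. The derivation of \eqref{fejer} did not use (B1) or (B4). Since $f(z_n,p)\le-\beta\|z_n-p\|^2$, it gives for $n\ge N$
\[
E_n(p)-E_{n+1}(p)\ge h\sigma r_n+\|(1-\alpha)e_n-\alpha s_n\|^2+2h\lambda\beta\|z_n-p\|^2 .
\]
The right side is a sum, with fixed positive weights, of the squared norms of
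\[
w_n-z_n,\qquad y_{n+1}-z_n,\qquad(1-\alpha)e_n-\alpha s_n,\qquad z_n-p .
\]
The vector $s_n=h(y_{n+1}-w_n)$ is a linear combination of these four with coefficients independent of $n$. Hence so are $e_n$ and $x_n-p=\alpha e_n+(w_n-z_n)+(z_n-p)$. By the Cauchy--Schwarz inequality, the right side is therefore at least $\varepsilon E_n(p)$ for some $\varepsilon\in(0,1)$ independent of $n$. Thus $E_{n+1}(p)\le(1-\varepsilon)E_n(p)$ for $n\ge N$, so $x_n\to p$ and $e_n\to0$ $R$-linearly. The claim follows from $w_n=x_n-\alpha e_n$ and $y_{n+1}=w_n+(x_{n+1}-x_n)/h$.
\end{proof}

\section{An Example}\label{example}

The following example is not used in the proofs. It shows that no proof of the weak convergence theorem can dispense with the convexity on $T_n$ discussed in Remark \ref{conv}.

\begin{exm}\label{ex}
Let $\cH=\mathbb R$ and $\cC=[-1,0]$. Put $g(t)=|t|$ for $t\ne1$, $g(1)=\frac14$, and
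\[
f(s,t)=g(t)-g(s)+\tfrac34s(t-s).
\]
Then $f(s,t)+f(t,s)\le0$ and $f(s,z)-f(s,w)-f(w,z)=\frac34(s-w)(z-w)$. On $\cC\times\cC$, the bifunction is continuous and affine in its second variable. Also, $-1$ is a subgradient of $g$ at each point of $\cC$, and $0\in EP(f,\cC)$. So (B1)--(B5) hold.

Take $\lambda_0=1$, $\mu=\frac34$ and all starting points equal to $1$. Then $w_0=1$ and $z_0=0$. Since $g(t)\ge t/4$, we may choose $v_0=1$, which gives $b_0=0$ and $T_0=\mathbb R$. The function $f(z_0,\cdot)=g$ is not convex on $T_0$, and the unique minimizer of $g(t)+\frac12(t-1)^2$ is $y_1=1$. Finally, $r_0=2$ and $\Delta_0=\frac34$, so $\lambda_1=1$. The step repeats, and $y_n=w_n=1\notin\cC$ for all $n$.
\end{exm}

\section{Conclusion}

In the variables $(x_n,e_n)$, the method of \cite{N} is, after finitely many steps, Fej\'er monotone with respect to $EP(f,\cC)\times\{0\}$. Weak convergence and the linear rate then follow as they do for a method without inertia. The only condition on $\alpha,\delta\in[0,1)$ is \eqref{par}, which admits every $\alpha<1$ when $\delta$ is close enough to $1$.

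\end{document}
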